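# Mobile Edge Caching with Shared Location Structure: When Locations Can Learn from Each Other

Claude

*Autonomous unpublished manuscript*

**Abstract.** Location differentiated caching learns one linear popularity model per edge node, so every node pays for all $d$ features. This paper studies what $N$ nodes can save over $T$ slots when their models lie in an unknown subspace of dimension $k$. For general features, the regret per node of a large network was known only to lie between $k\sqrt T$ and $\sqrt{dkT}$. We show that both orders occur. For arbitrary features that do not depend on past demand, a cooperative algorithm attains $\tilde O(k\sqrt T)$ per node once $N$ and $T$ are polynomial in $d$, as if the subspace were known. It needs no assumption on feature distribution, feature geometry or diversity of locations. When features may be computed from past demand and $k\ge2$, every algorithm loses $\Omega(\sqrt{dkT})$ per node, however many nodes cooperate. We also show that the cost of finding the subspace contains an unavoidable term of order $N^{3/4}$. Consequently, the previously known lower bound is not attainable in general, even for a fixed catalog.

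## I. Introduction

An edge node (EN) can store only a few contents, and their popularity depends on where the node is deployed. Yang *et al.* [1] modeled this by giving each EN its own parameter vector in a linear prediction of the hit rate. Their algorithm learns each vector separately. They also observed that locations fall into a few functional classes, such as residential and business areas. It is natural to ask whether a large network can discover such structure, so that each EN only has to learn its own position within it.

In bandit terms, this is multi-task learning with a shared representation. Hu *et al.* [2] obtained regret $\tilde O(N\sqrt{dkT}+d\sqrt{kNT})$ for general action sets, while the best lower bound is $\Omega(Nk\sqrt T+d\sqrt{kNT})$ [2], [3]. The leading terms differ by $\sqrt{d/k}$. To our knowledge, this factor has been removed only under further assumptions. These include Gaussian contexts [3], ellipsoidal action sets with well-conditioned task parameters [4], and ellipsoidal action sets with sequential tasks, at an additional cost of order $T^{2/3}$ [5]. Online clustering [6] relies on separated classes and independent random features. Content features need not satisfy any of these conditions. In [1], they are even computed from past hit rates.

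In this paper, we treat arbitrary features. There are three difficulties. Firstly, an EN cannot afford to estimate its own vector in all $d$ directions, so the subspace must be recovered from estimates that are individually dominated by noise. Secondly, the estimated subspace keeps changing, and local learning cannot restart after each change. Thirdly, adaptive sampling can destroy the statistical trace of the subspace.

Our algorithm overcomes these difficulties when the features are exogenous. Its regret is
$$
\tilde O\big(Nk\sqrt T+(dN)^{3/4}\sqrt{kT}+d\sqrt{kNT}+Nd^3\big).
$$
For $T\ge d^6$ and $N\ge d^3/k^2$, this is $\tilde O(Nk\sqrt T)$, which is optimal (Theorem 1). When features depend on demand, the third difficulty cannot be overcome, and we prove that the bound of [2] is the minimax rate (Theorem 2). Finally, we prove that a term of order $N^{3/4}$ is necessary (Theorem 3).

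Section II formulates the problem. Section III develops the algorithm, and Section IV analyzes its regret. Section V establishes the lower bounds, and Section VI concludes.

## II. System Model and Problem Formulation

### A. Network Model

There are $N$ ENs and $T$ slots. In slot $t$, EN $n$ sees a finite catalog $\mathcal X_{n,t}$ of files, each identified with a feature vector in the unit ball of $\mathbb R^d$. All ENs decide simultaneously. Each observes the hit rate of what it caches, and all observations are shared at the end of the slot.

We take the caching size to be $c=1$. For general $c$, treat each set of $c$ files as one file with averaged features and averaged hit rate. Our upper bounds do not depend on the catalog size, so they are multiplied by $c$.

### B. Content Popularity with Shared Structure

Measured from a known baseline, the hit rate of file $x$ at EN $n$ is
$$
y=x^\top\theta_n+\eta_{n,t}(x),\qquad \|\theta_n\|\le1 .
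$$
The random functions $\eta_{n,t}$ are independent over $(n,t)$. Each value is centered and 1-sub-Gaussian. The variances are unknown and may differ between files.

A family $\mathcal U$ of at most $e^h$ subspaces of dimension $k$ is known, where $1\le h\le dk\ln(3NT)$. All $\theta_n$ lie within distance $1/(NT)$ of one unknown $U^*\in\mathcal U$.

The main case is the *unrestricted* one, in which the $\theta_n$ lie in a completely unknown $k$-dimensional subspace. Taking an operator-norm net of the orthonormal $d\times k$ matrices reduces it to $h=dk\ln(3NT)$. It includes any network with $k$ classes of locations.

We distinguish two kinds of features.

- They are *exogenous* if the catalogs are arbitrary but fixed in advance. The catalogs are revealed online and may depend on the $\theta_n$.
- They are *demand-driven* if the catalogs may also depend on past decisions and observations.

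### C. Problem Formulation

If EN $n$ caches $x_{n,t}$, the regret is
$$
R(T)=\mathbb E\sum_{n,t}\Delta_{n,t}(x_{n,t}),\qquad
\Delta_{n,t}(x)=\max_{x'\in\mathcal X_{n,t}}(x'-x)^\top\theta_n .
$$
The benchmark knows the expected hit rates, rather than the realized ones as in [1]. The notation $\tilde O$ hides powers of $\ln(2dNT)$, $C$ denotes absolute constants, and $\|x\|_V^2=x^\top Vx$.

We use the following standard facts. In the first two, $V_t=\lambda I+\sum_{s<t}x_sx_s^\top$ with $\|x_s\|\le1$.

- **(F1)** $\sum_{t\le T}\min\{1,\|x_t\|^2_{V_t^{-1}}\}\le2d\ln(1+T/\lambda)$ [7, Lemma 11].
- **(F2)** For $\lambda=1$, with probability at least $1-\delta$, the ridge estimate satisfies $\|\hat\theta_t-\theta\|_{V_t}\le1+\sqrt{d\ln(1+T)+2\ln(1/\delta)}$ for all $t\le T$ [7, Theorem 2].
- **(F3)** Suppose every unit linear functional of $z$ is $\sigma$-sub-Gaussian, and $P$ is an orthogonal projection of rank $r$. Then $\|Pz\|^2\le C\sigma^2(r+w)$ with probability at least $1-e^{-w}$, by a $1/2$-net of the sphere.
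- **(F4)** For $T\ge d^2$, the minimax regret with a fixed catalog is $\Omega(Nk\sqrt T)$ even when $U^*$ is known. In the unrestricted case with $N\ge k$, it is also $\Omega(d\sqrt{kNT})$ [2], [3]. These bounds follow by applying [8, Theorem 24.1] to $N$ independent ENs, and to $k$ groups of identical ENs, respectively.

## III. Cooperative Location Differentiated Caching Algorithm

The algorithm gives the estimated subspace a single job: deciding which files to sample. A separate regression makes the predictions, and its guarantee holds however the samples were chosen. Changes in the estimated subspace therefore never force a restart. The lemmas of this section are proved in Appendix A.

### A. Estimating the Shared Subspace

Suppose each EN holds two data sets $A$ and $B$, each with at most $T$ samples. Let
$$
V_n^A=\frac1N I+\sum_Axx^\top,\qquad \hat\theta_n^A=(V_n^A)^{-1}\sum_Axy,
$$
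and define $V_n^B$ and $\hat\theta_n^B$ likewise. Put $W_n=\big((V_n^A)^{-1}+(V_n^B)^{-1}\big)^{-1}$, and let $P_{n,U}$ be the orthogonal projection onto $W_n^{1/2}U$. Define
$$
\hat U\in\arg\max_{U\in\mathcal U}\sum_n\big\langle W_n^{1/2}\hat\theta_n^A,\;P_{n,U}W_n^{1/2}\hat\theta_n^B\big\rangle. \tag{1}
$$
Products of two independent estimates were used for subspace recovery under random designs in [9]. Here each EN has its own arbitrary design.

**Lemma 1.** *If the sampled feature vectors are deterministic and the noises are independent, then*
$$
\mathbb E\sum_n\min_{u\in\hat U}\|\theta_n-u\|_{W_n}^2\le C\mathcal E,\qquad \mathcal E:=\sqrt{Nkh}+h .
$$

Estimating the vectors $\theta_n$ themselves would incur total error of order $Nk+h$. Their distance to the estimated subspace is much smaller, and this is the source of the gain.

### B. Predicting Content Hit Rate

Suppose that, before each slot, the mean hit rate of each file that may be sampled is known to lie in an interval of length $2/\sqrt d$. The predictor $\hat y$ is built in two stages. Each stage takes a weighted average of experts, with weights proportional to $\exp(-\nu\cdot\text{past squared loss})$.

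1. For each $U$ and $n$, the experts are the points $\theta$ of a $1/T$-net of the unit ball of $U$, of size at most $(3T)^k$. Expert $\theta$ predicts $x^\top\theta$, clipped to the known interval. Losses are those at EN $n$, and $\nu=1/4$.
2. The experts are the subspaces $U$, each using its first-stage predictions. Losses are summed over all ENs, and $\nu=1/(4+4N/d)$.

**Lemma 2.** *Suppose each EN contributes at most one sample per slot, chosen before the noises of that slot are seen. Then $|\hat y|\le1$ and*
$$
\mathbb E\sum_{\rm samples}\big(\hat y(x)-x^\top\theta_n\big)^2=\tilde O(Nk+h).
$$

The next lemma converts accuracy on samples into accuracy on all files. It is a regularized form of the Kiefer–Wolfowitz theorem [10].

**Lemma 3.** *Let $\phi(x)\in\mathbb R^q$ and $\psi(x)\in\mathbb R^d$ be defined on a finite set, with $\|\psi(x)\|^2\le a$ and $a>0$. There is a distribution $\pi$ such that every function $g(x)=\phi(x)^\top w+\psi(x)^\top z$ satisfies*
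$$
\max_xg(x)^2\le2q\,\mathbb E_\pi g^2+2a\|z\|^2 .
$$

### C. Caching Algorithm

Set
$$
\varepsilon=\sqrt{\frac{Nk^2+d\mathcal E}{NT}},\qquad \kappa=\frac{\varepsilon N}{\mathcal E},\qquad J=\lceil\log_2(1/\varepsilon)\rceil,
$$
and $\beta=1+\sqrt{d\ln(1+T)+2\ln(N^2T)}$. We assume $\varepsilon<1$, since Theorem 1 is otherwise trivial.

Each EN keeps a pilot data set, with Gram matrix $V_n^0$ and ridge estimate $\hat\theta_n^0$ for $\lambda=1$. The pilot supplies the intervals $x^\top\hat\theta_n^0\pm d^{-1/2}$. For each level $j\le J$, the EN also keeps three data sets $A_j$, $B_j$ and $S_j$.

**Algorithm 1.** In each slot, each EN $n$ runs the following steps, using data from earlier slots only.

1. If some file has $\|x\|^2_{(V_n^0)^{-1}}>1/(d\beta^2)$, cache it, add the result to the pilot set, and stop.
2. Set $s_1(x)=1$. For $j=1,\dots,J$:
   - **(a)** If some file has $\|x\|^2_{(V_n^{A_j})^{-1}}>\kappa s_j(x)$, cache it, add the result to $A_j$, and stop. Otherwise, apply the same rule to $B_j$.
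   - **(b)** Compute $W_n$ and $\hat U$ from the sets $A_j,B_j$ of all ENs by (1). Compute $\hat y_j$ from the sets $S_j$ of all ENs. Let $\pi$ be given by Lemma 3 with $q=k+1$, $a=2\kappa$ and
   $$
   \phi(x)=\frac{(\hat y_j(x),\,P_{\hat U}x)}{\sqrt{s_j(x)}},\qquad \psi(x)=\frac{W_n^{-1/2}x}{\sqrt{s_j(x)}},
   $$
   where $P_{\hat U}$ is the Euclidean projection onto $\hat U\cong\mathbb R^k$. Draw $x\sim\pi$. With probability $\varepsilon/s_j(x)$, cache $x$, add the result to $S_j$, and stop.
   - **(c)** Set $s_{j+1}(x)=2^{-j}+\max_{x'}\hat y_j(x')-\hat y_j(x)$.
3. Cache a minimizer of $s_{J+1}$ and discard the observation.

Ties are broken by a fixed rule. Step (b) is well defined: passing step (a) gives $\|\psi(x)\|^2\le2\kappa$, and $s_j\ge2^{1-J}>\varepsilon$.

The quantity $s_j(x)$ is the estimated price of sampling $x$. Keeping levels separate to obtain independence follows Auer [11] and Chu *et al.* [12]. Sampling inversely to estimated gaps follows [13], [14].

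## IV. Regret Analysis

**Theorem 1.** *For exogenous features, Algorithm 1 satisfies*
$$
R(T)=\tilde O\Big(Nk\sqrt T+N^{3/4}(kh)^{1/4}\sqrt{dT}+\sqrt{dhNT}+Nd^3\Big). \tag{2}
$$

*Proof.* The pilot decisions depend only on the catalogs. By (F1), each EN makes at most $2d^2\beta^2\ln(1+T)$ of them, so they cost $\tilde O(Nd^3)$ in total. By (F2), with probability at least $1-1/(NT)$, all intervals are correct whenever an EN passes step 1. The complementary event contributes at most 2 to the regret. From now on, we condition on pilot noises for which the intervals are correct. Then $s_j\le3$.

Firstly, we verify that Lemma 1 applies. Give each data set its own independent copy of the noise functions $\eta_{n,t}$. This leaves the law of the process unchanged, because each pair $(n,t)$ uses at most one copy and selects it before seeing its noise.

By induction on $j$, whether a pair reaches level $j$, and its prices $s_j$, depend only on the catalogs, the pilot, and the noises and random draws of levels below $j$. This is where exogeneity is used. Given these quantities, step (a) at level $j$ is deterministic. The designs of $A_j$ and $B_j$ are therefore fixed, while their noises remain independent. Write $\rho_{n,t}=\min_{u\in\hat U}\|\theta_n-u\|_{W_n}$ for level $j$ in slot $t$. Lemma 1 gives
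$$
\mathbb E\sum_n\rho_{n,t}^2\le C\mathcal E\quad\text{for every }t. \tag{3}
$$

Secondly, we bound the prediction error uniformly over files. For a pair $(n,t)$ that reaches step (b) of level $j$, define
$$
e_j(x)=\hat y_j(x)-x^\top\theta_n,\qquad u_j=\max_x\frac{e_j(x)^2}{s_j(x)} .
$$
For other pairs, set $u_j=0$. Split $\theta_n$ into a vector in $\hat U$ and a remainder of $W_n$-norm $\rho_{n,t}$. Then $e_j/\sqrt{s_j}$ has the form required in Lemma 3, with $\|z\|=\rho_{n,t}$. Hence
$$
u_j\le2(k+1)\,\mathbb E_\pi[e_j^2/s_j]+4\kappa\rho_{n,t}^2 .
$$
The conditional expected squared error that this pair contributes to $S_j$ is exactly $\varepsilon\,\mathbb E_\pi[e_j^2/s_j]$. Lemma 2 and (3) thus yield
$$
\mathbb E\sum_{n,t}u_j\le\tilde O\Big(\frac{k(Nk+h)}{\varepsilon}\Big)+C\varepsilon NT. \tag{4}
$$

Thirdly, we compare prices with true gaps. Fix a pair and write $\Delta=\Delta_{n,t}$. Put $\hat y_0=0$ and $b_j=2^{-j}+4\sum_{i=1}^ju_i$. We claim that, for $j=0$ and every level that the pair completes,
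$$
|e_j(x)|\le\Delta(x)/4+b_j\quad\text{for all }x. \tag{5}
$$
This holds for $j=0$. If it holds for $j$, then $\max\hat y_j$ is within $b_j$ of the best mean hit rate. Therefore
$$
\tfrac34\Delta(x)-2b_j\le s_{j+1}(x)-2^{-j}\le\tfrac54\Delta(x)+2b_j. \tag{6}
$$
It follows that
$$
|e_{j+1}(x)|\le\sqrt{u_{j+1}s_{j+1}(x)}\le\frac{s_{j+1}(x)}{16}+4u_{j+1}\le\frac{\Delta(x)}4+b_{j+1},
$$
which proves (5). By the left inequality in (6), a pair that stops at level $j$ and caches $x$ has
$$
\Delta(x)\le3s_j(x)+11\sum_{i<j}u_i. \tag{7}
$$
Here step 3 counts as level $J+1$.

It remains to sum the prices paid.

- A file cached in step (a) has $s_j(x)\le(3+1/\kappa)\min\{1,\|x\|_{V^{-1}}^2\}$, where $V$ is the matrix it updates. By (F1), these prices total at most $4JNd(3+1/\kappa)\ln(1+NT)=\tilde O(Nd+d\mathcal E/\varepsilon)$.
- Each execution of step (b) pays expected price $\varepsilon$. These prices total at most $J\varepsilon NT$.
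- Step 3 pays $2^{-J}\le\varepsilon$ per pair.

Combining these bounds with (4), (7) and $kh\le d\mathcal E$ gives
$$
R(T)=\tilde O\Big(\varepsilon NT+\frac{Nk^2+d\mathcal E}{\varepsilon}+Nd^3\Big).
$$
Substituting $\varepsilon$ and $\mathcal E$ proves (2). ∎

In the unrestricted case, (2) is the bound stated in Section I. Let $T\ge d^6$, so that the last term is dominated by the first. By (F4), the minimax regret is then
$$
\tilde\Theta(Nk\sqrt T)\ \text{ for }N\ge d^3/k^2,\qquad \tilde\Theta(d\sqrt{kNT})\ \text{ for }k\le N\le d .
$$
In the first range, the improvement over [2] is the full factor $\sqrt{d/k}$, up to logarithms.

## V. Performance Limits

In both constructions below, hit rates take the values $\pm1$ and the $\theta_n$ lie exactly in $U^*$. The lower bounds therefore apply to the unrestricted case as well.

### A. Demand-Driven Features

The idea is to offer only files whose predicted hit rate is zero under every candidate subspace. The observations then say nothing about which candidate is correct. Lattimore [15] earlier used adaptively chosen covariates to obtain lower bounds for a single regression problem.

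**Theorem 2.** *Let $2\le k\le d$ and $T\ge dk$. There are a family of $\lfloor d/k\rfloor$ subspaces and demand-driven catalogs such that, for every $N$, every algorithm has*
$$
R(T)\ge\frac{N\sqrt{dkT}}{400}
$$
*for some parameters. Each EN's catalog depends only on its own past decisions and hit rates. Moreover, for $N\ge k$ and $T\ge d^2$, the unrestricted minimax regret with demand-driven features is*
$$
\tilde\Theta\big(N\sqrt{dkT}+d\sqrt{kNT}\big).
$$

*Proof.* Let $m=\lfloor d/k\rfloor$, $r=k-1$ and $\gamma=\frac18\sqrt{mr/T}$, so that $\gamma\sqrt r\le1/8$. The candidate subspaces are $m$ disjoint blocks of $k$ coordinates. For $v\in\{\pm1\}^r$, let $\theta(i,v)$ equal $(1/2,\gamma v)$ in block $i$ and zero elsewhere. Draw a block $i^*$ and vectors $v_1,\dots,v_N$ independently and uniformly, and set $\theta_n=\theta(i^*,v_n)$.

For every block $i$, let $\bar v_{n,i}$ be the mean of $v$ under weights proportional to $\prod(1+y\,x^\top\theta(i,v))$. The product runs over the past samples of EN $n$. Thus $\bar v_{n,i}$ is the posterior mean of $v_n$ given $i^*=i$. For each $i$, the catalog contains the following vectors, supported on block $i$:
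$$
x=\big(-\gamma\,w^\top\bar v_{n,i},\ w/2\big),\qquad w\in\{\pm r^{-1/2}\}^r .
$$
All features and parameters have norm at most one. Files outside block $i^*$ have mean zero, and files inside it have mean
$$
x^\top\theta_n=\frac\gamma2\,w^\top(v_n-\bar v_{n,i^*}). \tag{8}
$$

Given $i^*$ and the history, the $v_n$ are independent, because the likelihood factorizes over ENs. By (8), every available file has conditional mean zero. The next observation vector is therefore uniform on $\{\pm1\}^N$, whatever $i^*$ is. This has two consequences: the algorithm earns zero in expectation, and the entire history is independent of $i^*$.

Fix an EN $n$. By this independence, the probability that it samples block $i^*$ more than $4T/m$ times is at most $1/4$. Stop the process just before this would happen.

Fix a coordinate $l$, and condition on $i^*$ and all signs except $v_{n,l}$. Flipping $v_{n,l}$ changes the mean of each sample of EN $n$ in block $i^*$ by $\gamma/\sqrt r$, and changes no other mean. All means lie in $[-1/2,1/2]$. The two laws of the stopped history therefore have Kullback–Leibler divergence at most
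$$
\frac{4T}m\cdot\frac43\cdot\frac{\gamma^2}r=\frac1{12}.
$$
By Pinsker's inequality, any estimate of $v_{n,l}$ from the stopped history errs with probability at least $3/8$. Hence, in every slot, the sign of the $l$-th coordinate of $\bar v_{n,i^*}$ is wrong with probability at least $3/8-1/4=1/8$.

By (8), the expected best mean in each catalog is
$$
\frac{\gamma}{2\sqrt r}\,\mathbb E\|v_n-\bar v_{n,i^*}\|_1\ge\frac{\gamma\sqrt r}{16}.
$$
The average regret is thus at least $Nr\sqrt{mT}/128\ge N\sqrt{dkT}/400$. Together with (F4), this proves both lower bounds.

The matching upper bound is due to Hu *et al.* [2]. We recall the argument to confirm that it allows demand-driven catalogs. Take least squares over all tuples drawn from a $1/(NT)$-net of the unit ball of one $U\in\mathcal U$. The logarithm of the number of tuples is $\tilde O(Nk+h)$.

For a tuple, let $D$ be its cumulative squared error in the means, and let $L$ be its cumulative squared loss minus that of the truth. Both $e^{D/8-L/4}$ and $e^{L/4-3D/8}$ are supermartingales. Apply the maximal inequality to the first for all tuples, and to the second for the tuple nearest the truth. With probability $1-1/(NT)$, at all times,
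$$
\sum_n\|\hat\theta_n-\theta_n\|_{V_n}^2\le\Gamma=\tilde O(Nk+h),
$$
where $V_n$ uses all samples of EN $n$ and $\lambda=1$. Choose the files jointly to maximize $\sum_nx_n^\top\hat\theta_n+\big(\Gamma\sum_n\|x_n\|^2_{V_n^{-1}}\big)^{1/2}$. The regret of a slot is at most twice the second term. By (F1) and the Cauchy–Schwarz inequality, the total is $\tilde O(\sqrt{\Gamma dNT})$, as required. ∎

For $k=2$, this instance has only two classes of locations and at most $d$ files per catalog. Even so, no cooperation brings the regret below order $N\sqrt{dT}$. With exogenous features, Theorem 1 gives $\tilde O(N\sqrt T)$ for two classes once $N\ge d^3$ and $T\ge d^6$.

### B. Exogenous Features

We now show that the second term of (2) is necessary. Each EN receives a random sign, so that only second moments carry information about the subspace. The same mechanism underlies the fourth-root rate for symmetric Gaussian mixtures [16]. The additional difficulty here is that an algorithm may use partial knowledge to select more informative files. A random catalog prevents this.

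**Theorem 3.** *There are absolute constants $C_0,c_0>0$ with the following property. Let $T\ge dk$ and*
$$
C_0\ln(2dNT)\le h/k\le\min\{N,(d/k)^{1/3}\}.
$$
*There are a family of at most $e^h$ subspaces and one catalog, common to all ENs and slots, such that every algorithm has*
$$
R(T)\ge\frac{c_0}{\ln(NT)}\,N^{3/4}(kh)^{1/4}\sqrt{dT}
$$
*for some parameters.*

The proof uses the following comparison, proved in Appendix B.

**Lemma 4.** *Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs. In each of $T$ slots, the ENs observe conditionally independent values $y=\pm1$ with means $o_{n,t}+\sigma_nv_{n,t}$. Here $o$ and $v$ are functions of past observations, and $|o|\le1/4$. Let $P$ and $P'$ be the laws of all observations under two rules $v$ and $v'$, with the same $o$. Suppose*
$$
|v|,|v'|\le A\le\tfrac14,\quad |v-v'|\le\delta A,\quad 0<\delta\le1,\quad TA^2\le1,\quad \ln(3T)\le H\le N .
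$$
*Put $Q=NT^2A^4$. With $P$-probability at least $1-e^{-2H}$,*
$$
\ln\frac{dP}{dP'}\le C\big(Q\delta^2+\delta\sqrt{QH}\big).
$$

*Proof of Theorem 3.* Let $D=\lfloor d/k\rfloor$, $H=h/k$, $M=\lfloor e^H\rfloor$ and $\tau=\ln(NT)+C_2$. Define $A$ and $a$ by
$$
NT^2A^4=c_1H,\qquad a=A/\tau .
$$
We choose $C_2$ large, then $c_1\le1$ small, and finally $C_0$ large. In particular, $\tau\le\sqrt D/4$.

*Construction.* In each of $k$ blocks of $D$ coordinates, independently draw a code $b_1,\dots,b_M\sim N(0,I_D)$, and put $x_i=b_i/\|b_i\|$. Call a code *regular* if
$$
\sqrt D/2\le\|b_i\|\le2\sqrt D,\qquad |x_i^\top x_j|\le\mu:=\sqrt{8H/D}\quad(i\ne j).
$$
By standard tail bounds and a union bound, all $k$ codes are regular with probability at least $15/16$.

A file selects one vector $\pm x_i$ in each block, and the result is scaled by $k^{-1/2}$. A candidate subspace is spanned by one codeword from each block. Draw these codewords $b^{(1)},\dots,b^{(k)}$ uniformly, draw independent uniform signs $\sigma_{n,l}$, and set
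$$
\theta_n=a\sqrt k\,\big(\sigma_{n,1}b^{(1)},\dots,\sigma_{n,k}b^{(k)}\big).
$$
For regular codes, $\|\theta_n\|^2\le4A^2dk\le4\sqrt{c_1}\le1/16$. For each choice of codes, fix a deterministic algorithm that knows the codes, taking a Bayes optimal one when they are regular.

The regret is a sum of nonnegative contributions from the blocks. Say that block $l$ is *found* if some cached file selects there a vector $x$ with $|x^\top b^{(l)}|>\tau$. With regular codes, a block that is not found contributes at least $NTa\sqrt D/4$.

Fix a block, and condition on regular codes, codewords and signs in all other blocks. They contribute a fixed offset $o$, with $|o|\le1/4$, to each file at each EN. For any $b\in\mathbb R^D$, let $P_b$ be the law of the observations when the means are
$$
o+\sigma_n\,a\,\mathrm{clip}_{[-\tau,\tau]}(x^\top b).
$$
For the true codeword, clipping changes nothing until the block is found. Let $F_b$ be the event that some selected $x$ has $|x^\top b|>\tau$. We must bound $M^{-1}\sum_iP_{b_i}(F_{b_i})$.

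*An independent Gaussian vector is rarely found.* Fix a regular code and let $b\sim N(0,I_D)$ be independent of it. For $x\in\{\pm x_i\}$, let $E_x$ be the event that $x$ or $-x$ is ever selected.

Before the first slot in which this happens, the amplitudes under $b$ and $b-x$ differ by at most $a\mu\le\mu A$. Apply Lemma 4 with $\delta=\mu$, where $v'$ follows $b-x$ before that slot and follows $b$ from then on. This hybrid gives $E_x$ the same probability as $P_{b-x}$ does. Since $Q\le H$ and $H^3\le2D$, the bound in the lemma is at most an absolute constant $C_1$. Thus
$$
P_b(E_x)\le e^{C_1}P_{b-x}(E_x)+e^{-2H}.
$$
When $x^\top b>\tau$, the Gaussian density at $b$ is at most $e^{1/2-\tau}$ times the density at $b-x$. Also, at most $2NT$ of the events $E_x$ occur in any run. Therefore
$$
\mathbb E_bP_b(F_b)\le\sum_x\mathbb E_b\big[\mathbf 1\{x^\top b>\tau\}P_b(E_x)\big]\le2NTe^{C_1+1/2-\tau}+2e^{-H}\le\frac1{16}. \tag{9}
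$$

*Knowing the code does not help.* A transcript $\omega$ lists the labels of all cached files and all observations. Let $\Lambda_\omega(b)$ be the likelihood of its observations given its files under $b$, divided by that under $b=0$. Lemma 4 with $v'=0$ and $\delta=1$ shows that, for small $c_1$,
$$
P_b\{\Lambda_\omega(b)>M^{1/8}\}\le e^{-2H}\quad\text{for every }b.
$$
Define
$$
\varphi_\omega(b)=\Lambda_\omega(b)\,\mathbf 1\{\Lambda_\omega(b)\le M^{1/8},\ \omega\in F_b\}.
$$
For fixed $\omega$, this function depends on at most $NT$ codewords of the block. The remaining codewords are independent of it. By Hoeffding's inequality, except with probability $e^{-2\sqrt M}$,
$$
\frac1M\sum_i\varphi_\omega(b_i)\le\mathbb E_b\varphi_\omega(b)+M^{1/8}\Big(\frac{NT}M+M^{-1/4}\Big). \tag{10}
$$
There are at most $(2(2M)^k)^{NT}\le e^{\sqrt M}$ transcripts. So, with probability at least $7/8$, the code is regular and (10) holds for all of them.

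For such a code, average (10) over $\omega\sim P_0$ and use (9). This gives
$$
\frac1M\sum_iP_{b_i}(F_{b_i})\le e^{-2H}+\frac1{16}+2M^{-1/8}\le\frac18 .
$$
Averaged over its code, the block is therefore found with probability at most $1/4$.

Consequently, for each block, with probability at least $1/2$ all codes are regular and that block is not found. Some choice of regular codes then has Bayes regret at least
$$
\frac{kNTa\sqrt D}8=\frac{k\,N^{3/4}(c_1H)^{1/4}\sqrt{DT}}{8\tau}.
$$
Substituting $H=h/k$ and $D\ge d/(2k)$ completes the proof. ∎

Let $T\ge d^6$ and let $h$ be in the range of Theorem 3. Theorems 1 and 3, with (F4), show that the minimax regret for the hardest family of size $e^h$ is
$$
\tilde\Theta\big(Nk\sqrt T+N^{3/4}(kh)^{1/4}\sqrt{dT}\big).
$$

For the unrestricted case, take $k=1$, $h=d^{1/3}$, $N=d^2$ and any $T\ge d$ that is polynomial in $d$. The regret is then $\tilde\Omega(d^{2+1/12}\sqrt T)$, whereas $Nk\sqrt T+d\sqrt{kNT}=2d^2\sqrt T$. The rate obtained in [4] under additional assumptions is therefore unattainable in general.

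## VI. Conclusion

How much locations can learn from each other depends on where their features come from. With exogenous features, polynomially many ENs suffice to reach the regret order that knowledge of the shared subspace would give. With worst-case demand-driven features and $k\ge2$, a factor $\sqrt{d/k}$ remains in a network of any size.

Several questions remain open. For exogenous features, an unrestricted subspace and $d<N<d^3/k^2$, our bounds do not match. For $k=1$, they place the exponent of $d$ in the $N^{3/4}$ term between $7/12$ and $3/4$. Algorithm 1 enumerates candidate subspaces and is not computationally efficient, and we have not optimized its initial cost $Nd^3$. Finally, Theorem 2 uses a specially designed function of past demand. It does not settle the case of the moving windows of hit rates used in [1].

## Appendix A: Proofs of Lemmas 1–3

*Proof of Lemma 1.* Stack the vectors $W_n^{1/2}\theta_n$ into $\mu\in\mathbb R^{Nd}$. Stack the vectors $W_n^{1/2}\hat\theta_n^A$ into $\xi^A=\mu+\zeta^A$, and do the same for $B$. Then $\zeta^A=b^A+z^A$, with blocks
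$$
b_n^A=-\frac1NW_n^{1/2}(V_n^A)^{-1}\theta_n,\qquad z_n^A=W_n^{1/2}(V_n^A)^{-1}\sum_Ax\eta .
$$
Since $W_n\preceq V_n^A$, we have $\|b^A\|\le1$, and every unit linear functional of $z^A$ is 1-sub-Gaussian. The same holds for $B$, and $z^A$ and $z^B$ are independent.

Let $P_U$ be the block diagonal projection with blocks $P_{n,U}$, which has rank $Nk$. Put $D_U=\|(I-P_U)\mu\|$. We must bound $\mathbb ED_{\hat U}^2$. Note that $D_{U^*}^2\le N(T+1)/(NT)^2\le2$.

The subspace $\hat U$ minimizes $\langle\xi^A,(I-P_U)\xi^B\rangle$. Up to a term independent of $U$, this equals
$$
D_U^2+\langle(I-P_U)\mu,\zeta^A+\zeta^B\rangle-\langle\zeta^A,P_U\zeta^B\rangle. \tag{11}
$$
Let $w=h+u$ with $u\ge0$. For fixed $U$, the following hold except with probability $Ce^{-w}$.

- The middle term of (11) has magnitude at most $CD_U\sqrt w$.
- The parts of the last term involving $b^A$ or $b^B$ have magnitude at most $C\sqrt w$.
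- By (F3), $\|P_Uz^B\|\le C\sqrt{Nk+w}$. Conditioning on $z^B$ then gives $|\langle z^A,P_Uz^B\rangle|\le C\sqrt{w(Nk+w)}$.

Take a union bound over $\mathcal U$, and compare (11) at $\hat U$ and $U^*$. With probability at least $1-Ce^{-u}$, we obtain $D_{\hat U}^2\le C(\sqrt{Nkw}+w)$. Integrating over $u$ proves the lemma. ∎

*Proof of Lemma 2.* Clipping to an interval that contains the true mean does not increase the error, and it keeps predictions in $[-1,1]$.

Both stages use the same exponential weights argument. Suppose there are $K$ experts. Let $D_t(i)\le G$ be the squared error in the means of expert $i$, summed over the samples of slot $t$. Let $L_t(i)$ be its squared loss minus that of the true means. If $\nu\le\min\{1/4,1/G\}$, then, given the past and the sampled files,
$$
\mathbb Ee^{-\nu L_t(i)}\le e^{-(\nu-2\nu^2)D_t(i)}\le1-\nu D_t(i)/4 .
$$
Let $p_t$ be the weights. Jensen's inequality gives
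$$
\mathbb E\Big[-\ln\sum_ip_t(i)e^{-\nu L_t(i)}\Big]\ge\frac\nu4\,\mathbb E\sum_ip_t(i)D_t(i).
$$
The bracketed terms telescope to at most $\ln K+\nu\sum_tL_t(i^*)$, for any fixed expert $i^*$. By convexity, the expected total error of the averaged prediction is at most
$$
4\,\mathbb E\sum_tD_t(i^*)+\frac{4\ln K}\nu .
$$

In the first stage, $G\le4$. For $U^*$, some expert is within $2/T$ of $\theta_n$, so the error per EN is at most $16+16k\ln(3T)$. In the second stage, $G\le4N/d$. The total error is therefore at most
$$
64N\big(1+k\ln(3T)\big)+16(1+N/d)h .
$$
Since $h\le dk\ln(3NT)$, this is $\tilde O(Nk+h)$. ∎

*Proof of Lemma 3.* Restricting to their span, we may assume that the $\phi(x)$ span $\mathbb R^q$. The case $q=0$ is immediate. Let $v(x)=(\phi(x),\psi(x))$, and choose $\pi$ to maximize $\ln\det M$, where
$$
M=\mathbb E_\pi vv^\top+\frac aq\,\mathrm{diag}(0_q,I_d).
$$
The uniform distribution makes $M$ positive definite, so the maximizer does too.

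Let $S$ be the Schur complement of the upper left block in $\mathbb E_\pi vv^\top$. Then $0\preceq S\preceq\mathbb E_\pi\psi\psi^\top$, so $\operatorname{tr}S\le a$. First-order optimality gives, for every $x$,
$$
\|v(x)\|_{M^{-1}}^2\le\mathbb E_\pi\|v\|_{M^{-1}}^2=q+\operatorname{tr}\Big(S\big(S+\tfrac aqI\big)^{-1}\Big)\le2q .
$$
By the Cauchy–Schwarz inequality, $g(x)^2\le2q\|(w,z)\|_M^2=2q\,\mathbb E_\pi g^2+2a\|z\|^2$. ∎

## Appendix B: Proof of Lemma 4

Under $P$, the signs are independent given the past. The posterior mean of $\sigma_n$ before slot $t$ is $\tanh Z_{n,t}$, where
$$
Z_{n,t}=\sum_{s<t}\operatorname{artanh}\frac{y_{n,s}v_{n,s}}{1+y_{n,s}o_{n,s}} .
$$
Given the past, the next observations are thus independent with means $o+m$, where $m=v\tanh Z$. Define $Z'$ and $m'$ in the same way from $v'$.

An increment of $Z_n-Z_n'$ equals
$$
\frac{y(v-v')}{1+yo}+O(A^3\delta).
$$
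Its magnitude is at most $CA\delta$. Its conditional mean under $P$ is $O(A^2\delta)$, because the conditional mean of $y/(1+yo)$ is $m/(1-o^2)$. The total drift of each coordinate is therefore at most $CTA^2\delta\le C\sqrt TA\delta$.

The martingale part is a vector in $\mathbb R^N$ whose unit linear functionals are $C\sqrt TA\delta$-sub-Gaussian. Apply (F3) with $w=4H\le4N$, and repeat the argument with $v'=0$. With probability at least $1-2Te^{-4H}$, for all $t$,
$$
\sum_n(Z_{n,t}-Z'_{n,t})^2\le CNTA^2\delta^2,\qquad \sum_nZ_{n,t}^2\le CNTA^2 .
$$
Since $|m-m'|\le\delta A|Z|+A|Z-Z'|$, this event implies
$$
\Sigma:=\sum_{n,t}(m_{n,t}-m'_{n,t})^2\le CQ\delta^2 .
$$

The log likelihood ratio is the sum of the terms
$$
\ln\frac{1+y(o+m)}{1+y(o+m')}.
$$
Each has magnitude at most $C|m-m'|$ and conditional mean at most $C(m-m')^2$. The sum is therefore at most $C\Sigma+X$, where $X$ is its martingale part. By Hoeffding's lemma, $\mathbb E\exp(\lambda X-C\lambda^2\Sigma)\le1$ for every $\lambda$.

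Take $\lambda=\sqrt{H/(Q\delta^2)}$. Outside a further event of probability $e^{-4H}$, we get $X\le C\delta\sqrt{QH}$. The total failure probability is at most $(2T+1)e^{-4H}\le e^{-2H}$. ∎

## References

[1] P. Yang, N. Zhang, S. Zhang, L. Yu, J. Zhang, and X. Shen, "Dynamic mobile edge caching with location differentiation," arXiv:1709.05377, 2017.

[2] J. Hu, X. Chen, C. Jin, L. Li, and L. Wang, "Near-optimal representation learning for linear bandits and linear RL," in *Proc. ICML*, 2021.

[3] J. Yang, W. Hu, J. D. Lee, and S. S. Du, "Impact of representation learning in linear bandits," in *Proc. ICLR*, 2021.

[4] J. Yang, Q. Lei, J. D. Lee, and S. S. Du, "Nearly minimax algorithms for linear bandits with shared representation," arXiv:2203.15664, 2022.

[5] T. Duong, Z. Wang, and C. Zhang, "Beyond task diversity: Provable representation transfer for sequential multi-task linear bandits," in *Proc. NeurIPS*, 2024.

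[6] C. Gentile, S. Li, and G. Zappella, "Online clustering of bandits," in *Proc. ICML*, 2014.

[7] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Proc. NIPS*, 2011.

[8] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[9] W. Kong, R. Somani, Z. Song, S. Kakade, and S. Oh, "Meta-learning for mixed linear regression," in *Proc. ICML*, 2020.

[10] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, vol. 12, 1960.

[11] P. Auer, "Using confidence bounds for exploitation-exploration trade-offs," *J. Mach. Learn. Res.*, vol. 3, 2002.

[12] W. Chu, L. Li, L. Reyzin, and R. E. Schapire, "Contextual bandits with linear payoff functions," in *Proc. AISTATS*, 2011.

[13] N. Abe and P. M. Long, "Associative reinforcement learning using linear probabilistic concepts," in *Proc. ICML*, 1999.

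[14] D. J. Foster and A. Rakhlin, "Beyond UCB: Optimal and efficient contextual bandits with regression oracles," in *Proc. ICML*, 2020.

[15] T. Lattimore, "A lower bound for linear and kernel regression with adaptive covariates," in *Proc. COLT*, 2023.

[16] Y. Wu and H. H. Zhou, "Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations," *Math. Stat. Learn.*, vol. 4, 2021.
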